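# Tight Bounds for Online Packing LPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online packing model of Ochel, Radke, and Vöcking, an algorithm raises the variables of a packing LP while it knows the remaining slack of each constraint only up to a factor α. Ochel et al. gave an algorithm with competitive ratio $\Theta(\ln\alpha/\alpha)$. Englert, Matsakis, and Mucha proved an upper bound of $O(\ln^2\alpha/\alpha)$ in general, and of $O(d^2\alpha^{1/d}/\alpha)$ for deterministic algorithms on LPs with $d$ variables. They asked for the correct ratio, both in general and as a function of $d$.

We show that, for all $d\ge1$ and $\alpha\ge2$, the optimal deterministic ratio is
$$\Theta\big(\min\{d^2,\ln\alpha\}\cdot\alpha^{1/d}/\alpha\big),$$
where the hidden constants are absolute. The proof uses a stronger adversary and a new algorithm. If the number of variables is unrestricted, the supremum of the achievable ratios is exactly $\ln\alpha/(\alpha-1)$ for every $\alpha>1$, with or without randomization. We also determine the randomized ratio up to a constant factor when $d\ge\alpha^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and up to a factor $1+o(1)$ when $\alpha\to\infty$ and $d=o(\alpha/\ln^2\alpha)$.

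## 1 Introduction

Online versions of linear programming differ in which part of the program is hidden. In the packing framework of Buchbinder and Naor [1], the capacities are known and the columns arrive over time. Ochel, Radke, and Vöcking [3] proposed a model in which the columns are known and the capacities are uncertain. Their motivation is the lifetime of a sensor network, where estimates of the remaining battery charge improve as the batteries drain.

The underlying program is
$$\max\ b^Tx\quad\text{subject to}\quad Ax\le c,\quad x\in\mathbb R^d_{\ge0},$$
where $A$ is non-negative and has no zero column, and $b$ and $c$ are positive. After rescaling the variables we may assume that the objective is $\|x\|_1=\sum_jx_j$. We call $(Ax)_i$ the *load* of constraint $i$ and $c_i$ its *capacity*.

The algorithm knows $A$ and a parameter $\alpha>1$, and starts at $x^0=0$. In step $t=1,2,\dots$ it is shown a vector $\ell^t$ with
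$$\ell^t\le c\qquad\text{and}\qquad c-Ax^{t-1}\le\alpha\,(\ell^t-Ax^{t-1}).\tag{1}$$
It then stops or moves to a point $x^t\ge x^{t-1}$ with $Ax^t\le\ell^t$. Its profit is $\mathrm{ALG}=\sup_t\|x^t\|_1$. It is *$\rho$-competitive* if its (expected) profit is at least $\rho\cdot\mathrm{OPT}$ on every input, where OPT is the optimum for the true capacities.

We write $\rho_{\rm det}(d,\alpha)$ for the supremum of the ratios of deterministic algorithms on LPs with $d$ variables. We write $\rho_{\rm rand}(d,\alpha)$ for the same quantity for randomized algorithms against an oblivious adversary.

Ochel et al. [3] gave a $\Theta(\ln\alpha/\alpha)$-competitive algorithm and an upper bound of $O(1/\sqrt\alpha)$. The best upper bounds we are aware of are due to Englert, Matsakis, and Mucha [2]. They proved $\rho_{\rm det}(d,\alpha)=O(d^2\alpha^{1/d}/\alpha)$, which gives $O(\ln^2\alpha/\alpha)$ at $d\approx\ln\alpha$. For randomized algorithms they proved a bound of $O(m^2\alpha^{1/m}/\alpha)$ using $m^{\lceil m!\ln\alpha\rceil}$ variables. They also showed $\rho_{\rm det}(2,\alpha)=\Theta(1/\sqrt\alpha)$. They left open the logarithmic gap in the general case and the tight ratio for each $d>2$.

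### 1.1 Our results

Our main result (Theorem 4) determines the deterministic ratio in every dimension. Uniformly for $d\ge1$ and $\alpha\ge2$,
$$\rho_{\rm det}(d,\alpha)=\Theta\!\left(\frac{\min\{d^2,\ln\alpha\}\,\alpha^{1/d}}{\alpha}\right).$$
Thus the bound of [2] can be lowered by a factor of order $d^2/\ln\alpha$ once $d\ge\sqrt{\ln\alpha}$. For smaller $d$, our algorithm shows that it is tight.

For an unrestricted number of variables we obtain the exact value. For every $\alpha>1$,
$$\lim_{d\to\infty}\rho_{\rm det}(d,\alpha)=\lim_{d\to\infty}\rho_{\rm rand}(d,\alpha)=\frac{\ln\alpha}{\alpha-1}.$$
The new part here is the upper bound. The algorithmic side goes back to [3].

Our randomized upper bound (Theorem 2) needs only polynomially many variables. For $d\ge\alpha^{1+\varepsilon}$ it is within a factor $1+1/\varepsilon$ of $\ln\alpha/(\alpha-1)$. For $\alpha\to\infty$ and $d=o(\alpha/\ln^2\alpha)$ it is $(1+o(1))/d$. This matches the ratio $1/d$ obtained by raising one random variable, an algorithm noted in [2].

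Both of our adversaries build on [2]. From that paper we take the LP with one constraint per permutation, the rule of retiring the largest variable, and the oblivious adversary that guesses the order of retirement. In the deterministic case we add two things: an optimum that is spread over many variables, and an amortized analysis. In the randomized case we bound the expected profit against a single random guess, which removes the need for the product construction of [2].

Sections 2 and 3 contain the deterministic and randomized upper bounds. Section 4 gives the matching deterministic algorithms, and Section 5 lists what remains open.

## 2 Deterministic upper bound

This section proves the following bound, in which $k$ is the number of rounds played by the adversary.

**Theorem 1.** *Let $\alpha>1$, let $1\le k\le d$ be integers, and put $s=d-k+1$ and $q=\alpha^{1/k}$. If $s(q-1)\ge1$, then*
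$$\rho_{\rm det}(d,\alpha)\le\frac{d+s}{2s}\cdot\frac{k(q-1)}{\alpha-1}.$$

We first derive two consequences. Throughout the paper, $L=\ln\alpha$.

**Corollary 1.** *For $d\ge1$ and $\alpha\ge2$, we have $\rho_{\rm det}(d,\alpha)=O(\min\{d^2,L\}\,\alpha^{1/d}/\alpha)$.*

*Proof.* For $L<2$ this follows from $\rho_{\rm det}\le1$, so let $L\ge2$.

If $d\ge L$, take $k=\lfloor L/2\rfloor$. Then $e^2\le q\le e^4$ and $s\ge d/2$, and Theorem 1 gives $O(L/\alpha)$.

If $d<L$, choose $k$ so that $s=\lceil d^2/(2L)\rceil$. Then $s-1<d^2/(2L)<d/2$, so $d/2<k\le d$ and $q>e$. Moreover,
$$\frac Lk-\frac Ld=\frac{L(s-1)}{dk}\le\frac d{2k}\le1,$$
so $q\le e\,\alpha^{1/d}$. Finally, $(d+s)k/(2s)\le d^2/s\le\min\{d^2,2L\}$. □

**Corollary 2.** *For every $\alpha>1$, we have $\limsup_{d\to\infty}\rho_{\rm det}(d,\alpha)\le L/(\alpha-1)$. If $\alpha\ge2$ and $d\ge36L$, then*
$$\rho_{\rm det}(d,\alpha)\le\Big(1+O\big(\sqrt{L/d}\big)\Big)\frac L{\alpha-1}.$$

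*Proof.* For the first claim, fix $k$ and let $d\to\infty$. Then use $k(\alpha^{1/k}-1)\to L$ as $k\to\infty$.

For the second, put $\varepsilon=\sqrt{L/d}\le1/6$ and $k=\lceil\varepsilon d\rceil$. Since $\varepsilon d\ge6L\ge4$, we have $k\le2\varepsilon d$ and $s\ge(1-2\varepsilon)d\ge d/2$. Hence $s(q-1)\ge sL/k\ge\varepsilon d/4\ge1$, and Theorem 1 applies. As $L/k\le\varepsilon$, we have $k(q-1)\le e^\varepsilon L$. Also $(d+s)/(2s)\le1/(1-2\varepsilon)$. □

We now construct the adversary. It retires variables one at a time, but stops when $s$ of them are left. The offline solution can then use all $s$ survivors. This costs $s-1$ rounds and increases the optimum by a factor of $s$.

Define
$$u_1=\dots=u_s=\frac1s,\qquad u_n=(q-1)\,q^{\,n-s-1}\quad(s<n\le d).$$
The hypothesis $s(q-1)\ge1$ gives $u_1\le\dots\le u_d$. For $s\le n\le d+1$ put
$$U_n=q^{\,n-s},\qquad\lambda_n=\frac{\alpha-U_n}{\alpha-1}.$$
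Then $U_n=u_1+\dots+u_n$ for $s\le n\le d$, and $0=\lambda_{d+1}<\lambda_d<\dots<\lambda_s=1$. For each permutation $\pi$ of $\{1,\dots,d\}$, the LP has the constraint
$$\sum_{i=1}^du_i\,x_{\pi(i)}\le c_\pi.\tag{2}$$

We view each step of the algorithm as a continuous motion along the segment from $x^{t-1}$ to $x^t$. The adversary follows this path and cuts it into rounds $n=d,d-1,\dots,s$. Several rounds may end within one step.

When round $n$ begins, distinct indices $j_d,\dots,j_{n+1}$ have been *retired*. The other $n$ variables are *live*, and we denote their current values by $y_1\le\dots\le y_n$. A constraint is *active* if $\pi(i)=j_i$ for all $i>n$. For active constraints the adversary shows the right hand side 1. By the rearrangement inequality, the largest load of an active constraint is
$$\Lambda=\sum_{i>n}u_ix_{j_i}+\sum_{i\le n}u_iy_i.$$

A round $n>s$ ends as soon as $\Lambda=\lambda_n$. The adversary then acts as follows.

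- It retires a live variable of largest value and calls its index $j_n$.
- Every active constraint with $\pi(n)\ne j_n$ receives the capacity $c_\pi=U_n$. This value is shown in all later steps.

Round $s$ never ends, and the constraints active in it have capacity $U_s=1$. If the algorithm never completes some earlier round, we choose the remaining indices $j_n$, $n>s$, arbitrarily among the live variables and define the capacities by the same rule.

The quantity $\Lambda$ is continuous and non-decreasing along the path, and retiring a largest live variable does not change it. In round $s$ it is at most 1 by feasibility. This gives the following.

**Observation 1.** *Round $n$ starts with $\Lambda=\lambda_{n+1}$, and $\Lambda\le\lambda_n$ holds throughout the round.*

**Lemma 1.** *The adversary satisfies (1).*

*Proof.* Inactive constraints show their true capacities. A constraint that is active in round $n$ has capacity $1\le c_\pi\le U_n$ and load $\lambda\le\lambda_n$. Therefore
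$$c_\pi-\lambda\le U_n-\lambda=\alpha-(\alpha-1)\lambda_n-\lambda\le\alpha(1-\lambda).\qquad\square$$

The next lemma is the main step.

**Lemma 2.** *The profit of the algorithm is at most $\dfrac{d+s}2\cdot\dfrac{k(q-1)}{\alpha-1}$.*

*Proof.* In round $n$, define the potential
$$\Phi=\sum_{i>n}x_{j_i}+\frac n{U_n}\sum_{i\le n}u_iy_i.$$
Initially $\Phi=0$. Both $(u_i)$ and $(y_i)$ are non-decreasing, so Chebyshev's sum inequality gives $\Phi\ge\|x\|_1$.

For $i>n$ we have $nu_i/U_n\ge1$. Hence the increase of $\Phi$ within round $n$ is at most $n/U_n$ times the increase of $\Lambda$. By Observation 1, it is at most
$$\frac n{U_n}(\lambda_n-\lambda_{n+1})=\frac{n(q-1)}{\alpha-1}.$$

Now consider the retirement at the end of a round $n>s$. Let $\mu=\sum_{i<n}u_iy_i/U_{n-1}$, so that $\mu\le y_n$. Before the retirement, the live variables contribute
$$n\mu+\frac{nu_n}{U_n}(y_n-\mu)\ \ge\ n\mu+(y_n-\mu)=(n-1)\mu+y_n$$
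to $\Phi$. The right hand side is the contribution of the same variables afterwards. So a retirement does not increase $\Phi$.

Summing over the rounds and using $\sum_{n=s}^dn=k(d+s)/2$ proves the lemma. □

**Lemma 3.** *The offline optimum is at least $s$.*

*Proof.* Set the $s$ variables that are never retired to 1, and the others to 0. Consider a constraint with capacity $U_n$. It satisfies $\pi(i)=j_i$ for all $i>n$, so the non-zero variables occupy positions in $\{1,\dots,n\}$. Its load is therefore at most $u_1+\dots+u_n=U_n$. □

Theorem 1 follows from Lemmas 1, 2 and 3.

## 3 Randomized upper bound

We use the oblivious adversaries of [2]. Such an adversary fixes in advance the capacities and, for each constraint, a non-decreasing function that maps its current load to the right hand side shown. The algorithm learns this function only up to the current load.

We give a distribution on inputs with $\mathrm{OPT}\ge1$ and bound the expected profit of every deterministic algorithm. By Yao's principle, the same bound then holds for $\rho_{\rm rand}$.

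**The distribution.** Fix numbers $1=u_1\le u_2\le\dots\le u_d\le\alpha$, to be chosen later. In this section let $\lambda_n=(\alpha-u_n)/(\alpha-1)$. The constraints are again those in (2).

Draw a uniformly random permutation $J=(j_1,\dots,j_d)$. The *level* of $\pi$ is the largest $n$ with $\pi(n)\ne j_n$, or 1 if $\pi=J$. A constraint of level $n$ has capacity $u_n$. It shows 1 while its load is at most $\lambda_n$, and $u_n$ afterwards.

Condition (1) holds because $u_n-\lambda\le\alpha(1-\lambda)$ for $\lambda\le\lambda_n$. In a constraint of level $n$, the coefficient of $x_{j_1}$ is at most $u_n$. So setting $x_{j_1}=1$ and all other variables to 0 is feasible, and $\mathrm{OPT}\ge1$.

**Rounds.** Fix a deterministic algorithm, interpolate its steps as in Section 2, and write $z=(\alpha-1)x$. For the analysis only, we cut the path into rounds $n=d,\dots,1$. In round $n$ let
$$X=\sum_{i\le n}z_{j_i},\qquad P=\sum_{i>n}z_{j_i},\qquad R=\alpha-\sum_{i>n}u_iz_{j_i}.$$
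A round $n\ge2$ ends as soon as $u_n(X+1)=R$, which may happen immediately. Round 1 never ends. Throughout round $n$ we have
$$u_n(X+1)\le R.\tag{3}$$
Indeed, (3) holds initially because $u_d\le\alpha$. It is preserved at the end of round $n$, because
$$u_{n-1}(X-z_{j_n}+1)\le u_n(X-z_{j_n}+1)=R-u_nz_{j_n}.$$
Within a round $n\ge2$ it holds by continuity. In round 1 it is equivalent to the feasibility of the constraint $\pi=J$.

**Lemma 4.** *Whether round $n$ is reached, and the path during the rounds $d,\dots,n$, depend only on $j_{n+1},\dots,j_d$.*

*Proof.* Consider two choices of $J$ that agree in these entries. They have the same constraints of level greater than $n$, with the same functions. They also have the same rules for ending the rounds $d,\dots,n$.

Take a constraint of level $p\le n$ and a point in a round $n'\ge n$. By (3), the load of the constraint is at most
$$\frac{\alpha-R+u_{n'}X}{\alpha-1}\le\lambda_{n'}\le\lambda_p.$$
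So the constraint has shown only the value 1 so far. By induction on the steps, the algorithm has the same information under both choices, and makes the same move, in every step that starts in one of the rounds $d,\dots,n$. □

**The expected profit.** Define
$$w_n=\frac1n\sum_{i=1}^n\frac1{u_i},\qquad\kappa_n=-1+\sum_{i=2}^n\frac{u_iw_{i-1}-1}i.$$
Since $(u_i)$ is non-decreasing, $u_iw_n\ge1$ for all $i\ge n$. In particular, $\kappa_n\ge-1$.

**Lemma 5.** $(\alpha-1)\,\mathbb E[\mathrm{ALG}]\le\alpha w_d+\kappa_d$.

*Proof.* In round $n$, let $\Psi_n=P+w_nR+\kappa_n$. This quantity does not increase during the round, because $u_iw_n\ge1$ for $i>n$.

We prove the following by induction on $n$. Fix $j_{n+1},\dots,j_d$ such that round $n$ is reached. Then the conditional expectation of $(\alpha-1)\mathrm{ALG}$ is at most the value of $\Psi_n$ at the start of round $n$. The case $n=d$ is the lemma.

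By Lemma 4, the path in round $n$ is fixed by the conditioning. Suppose first that the round never ends, which includes the base case $n=1$. At every point of the round, (3) gives
$$\|z\|_1=P+X\le P+R/u_n-1\le\Psi_n,$$
and the claim follows.

Otherwise, take the values $X,P,R$ at the end of the round, where $X=R/u_n-1$. The index $j_n$ is uniform among the $n$ remaining indices, so $\mathbb E[z_{j_n}]=X/n$. At the start of the next round we therefore have
$$\begin{aligned}
\mathbb E[\Psi_{n-1}]&=P+w_{n-1}R+(1-u_nw_{n-1})\frac Xn+\kappa_{n-1}\\
&=P+\Big(\frac{n-1}nw_{n-1}+\frac1{nu_n}\Big)R+\frac{u_nw_{n-1}-1}n+\kappa_{n-1}=\Psi_n.
\end{aligned}$$
The induction hypothesis completes the proof. □

It remains to choose the coefficients.

**Theorem 2.** *Let $\alpha>1$.*

*(a) If $d>\alpha$, then* $\displaystyle\rho_{\rm rand}(d,\alpha)\le\Big(1-\frac{\ln\alpha}{\ln d}\Big)^{-1}\frac{\ln\alpha}{\alpha-1}$.

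*(b) If $2\le d\le\alpha$, then* $\displaystyle\rho_{\rm rand}(d,\alpha)\le\Big(\frac1{\sqrt d}+\frac{1+\ln d}{\sqrt\alpha}\Big)^2$.

*Proof.* Let $h=\sum_{i=1}^{d-1}1/i$, so that $\ln d\le h\le1+\ln d$.

(a) Put $u_n=\prod_{i=1}^{n-1}(1-\beta/i)^{-1}$ for $n\le d+1$, where $\beta\in(0,1)$ is chosen so that $u_d=\alpha$. Such a $\beta$ exists by continuity. Taking logarithms gives $\beta h\le\ln\alpha$, and hence $\beta\le\ln\alpha/\ln d$.

Summing the identity $n/u_{n+1}-(n-1)/u_n=(1-\beta)/u_n$ gives $u_{n+1}w_n=1/(1-\beta)$. Therefore
$$\alpha w_d+\kappa_d=\frac{1-\beta/d}{1-\beta}-1+\frac\beta{1-\beta}\sum_{i=2}^d\frac1i=\frac{\beta h}{1-\beta}\le\frac{\ln\alpha}{1-\ln\alpha/\ln d}.$$
Now apply Lemma 5.

(b) Let $r=\sqrt{\alpha/d}\ge1$, and put $u_1=1$ and $u_n=r(n-1)$ for $n\ge2$. Then $u_d\le\sqrt{\alpha d}\le\alpha$, and $nw_n\le1+h/r$ for all $n\le d$. It follows that $\alpha w_d\le r(r+h)$ and $u_iw_{i-1}\le r+h$. Lemma 5 gives $(\alpha-1)\rho_{\rm rand}\le(r+h)^2-1$. Adding $\rho_{\rm rand}\le1$ yields $\alpha\rho_{\rm rand}\le(r+h)^2$. □

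## 4 Tight lower bound for all dimensions

We now match Corollaries 1 and 2. Both algorithms of this section use the optimistic estimate
$$\hat c^{\,t}=Ax^{t-1}+\alpha(\ell^t-Ax^{t-1}),$$
which satisfies $\hat c^{\,t}\ge c$ by (1). For $0<\eta<1/\alpha^2$, call an algorithm *$\eta$-cautious* if it works as follows. In step $t$ it proposes an increment $\delta^t\ge0$ with $A\delta^t\le\eta\,\hat c^{\,t}$. It adds this increment if $A(x^{t-1}+\delta^t)\le\ell^t$, and otherwise it stops.

Suppose such an algorithm completes $N$ steps and is then stopped by constraint $i$. For the analysis, scale this constraint so that $c_i=1$, let $a$ be its coefficient vector, and put
$$F^t=\alpha-(\alpha-1)\,a^Tx^t.$$
Then $\alpha=F^0\ge F^1\ge\dots\ge F^N\ge1$.

**Lemma 6.** *The following hold.*

1. *$\hat c_i^{\,t}\le F^{t-1}$ for $1\le t\le N+1$.*
2. *$F^t\ge(1-(\alpha-1)\eta)\,F^{t-1}$ for $1\le t\le N$.*
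3. *$F^N<1/(1-\alpha^2\eta)$.*

*Proof.* The first claim follows from $\ell_i^t\le1$. It implies $a^T\delta^t\le\eta F^{t-1}$, which gives the second. For the third, (1) and the stopping rule give
$$F^N-1=(\alpha-1)(1-a^Tx^N)\le\alpha^2(\ell_i^{N+1}-a^Tx^N)<\alpha^2a^T\delta^{N+1}\le\alpha^2\eta F^N.\qquad\square$$

**Many variables.** The following dimension-free guarantee is the one of Ochel et al. [3]. We include a proof because we need its exact constant.

**Proposition 1.** *For every $\alpha>1$ and $\rho<\ln\alpha/(\alpha-1)$, there is a deterministic algorithm that is $\rho$-competitive for every number of variables.*

*Proof.* Let $v^t$ be an optimal solution for the capacities $\hat c^{\,t}$, and propose $\delta^t=\eta v^t$. This algorithm is $\eta$-cautious. Each completed step gains at least $\eta\cdot\mathrm{OPT}$, so it stops after some number $N$ of steps. By Lemma 6, $\alpha(1-(\alpha-1)\eta)^N\le1/(1-\alpha^2\eta)$. Hence
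$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\eta N\ge\eta\cdot\frac{\ln\alpha+\ln(1-\alpha^2\eta)}{-\ln(1-(\alpha-1)\eta)},$$
and the right hand side tends to $\ln\alpha/(\alpha-1)$ as $\eta\to0$. □

**Few variables.** For small $d$ we need a different algorithm. It keeps an upper estimate of how large each variable could be on its own, and raises all variables with a nearly maximal estimate at the same speed. In step $t$, algorithm THRESHOLD does the following.

1. For each $j$, let $m_j^t$ be the minimum of $\hat c_i^{\,t'}/A_{ij}$ over all $t'\le t$ and all $i$ with $A_{ij}>0$.
2. Let $\tau^t$ be the largest number of the form $2^p$, $p\in\mathbb Z$, that is at most $\max_jm_j^t$. Let $S^t=\{j:m_j^t\ge\tau^t\}$.
3. Raise every variable in $S^t$ by $\tau^t/(2d\alpha^2)$ if the result satisfies $Ax\le\ell^t$. Otherwise, stop.

**Theorem 3.** *If $\ln\alpha\ge12d$, then the competitive ratio of THRESHOLD on LPs with $d$ variables is at least*
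$$\frac1{12e^6}\cdot\frac{\min\{d^2,\ln\alpha\}\,\alpha^{1/d}}\alpha.$$

Both $m_j^t$ and $\tau^t$ are non-increasing in $t$. Every feasible solution $v$ of the true LP satisfies $v_j\le m_j^t$. In particular $\tau^t\ge\mathrm{OPT}/(2d)$, so the algorithm completes at most $4d^2\alpha^2$ steps. Since $A_{ij}\tau^t\le\hat c_i^{\,t}$ for all $i$ and all $j\in S^t$, it is $\eta$-cautious with $\eta=1/(2\alpha^2)$.

Let $N$, $a$ and $F^t$ be as above. Lemma 6 gives
$$a_j\tau^t\le F^{t-1}\ \ (j\in S^t,\ t\le N+1),\qquad F^{t-1}\le2F^t\ \ (t\le N),\qquad F^N<2.\tag{4}$$
We choose the common unit of the variables so that $\tau^{N+1}=1$. All thresholds then lie in $\{1,2,4,\dots\}$. Call variable $j$ *light* if $a_j\le2$ and *heavy* otherwise, and let $\sigma$ be the number of light variables.

The proof compares two effects of $\sigma$. The optimum can be large only if there are many light variables. On the other hand, if the profit is small, then many heavy variables are needed to bring $F$ down from $\alpha$ to 2.

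**Lemma 7.** *We have $\sigma\ge1$ and $\mathrm{OPT}\le3\sigma$.*

*Proof.* The set $S^{N+1}$ is non-empty, and its members are light by (4). In a feasible solution $v$, every variable satisfies $v_j\le m_j^{N+1}<2$. The heavy variables sum to at most $1/2$, because $a^Tv\le1$. So $\mathrm{OPT}\le2\sigma+1/2$. □

Put $z^t=(\alpha-1)x^t$, $G=\|z^N\|_1=(\alpha-1)\mathrm{ALG}$, and $Q=1+G/d^2$.

**Lemma 8.** *We have $\alpha\le e^{6d}\,Q^{\,d-\sigma+1}$.*

*Proof.* Let $r\le d-\sigma$ be the number of heavy variables that are ever raised. Number them $1,\dots,r$ so that the last steps in which they are raised satisfy $t_1\ge\dots\ge t_r$. Put $t_0=N$ and $\tau_j=\tau^{t_j}$, so that $1\le\tau_1\le\dots\le\tau_r$. Define
$$B_0=4d,\qquad B_j=B_{j-1}+\frac{2F^{t_j}}{\tau_j}\quad(1\le j\le r).$$
By (4), $a_j\le2F^{t_j}/\tau_j$. So $B_j$ is at least the total coefficient in $a$ of the light variables and the heavy variables $1,\dots,j$. In particular,
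$$\alpha=F^N+a^Tz^N\le2+B_rG\le B_r(1+G)\le B_r\,d^2Q.\tag{5}$$

*A recurrence for $B_j$.* For $1\le j\le r$, let *period $j$* consist of the steps $t$ with $t_j<t\le t_{j-1}$. It may be empty. Let $G_j$ be the increase of $\|z\|_1$ in this period, so that $\sum_jG_j\le G$. Put
$$n_j=\max\big\{1,\ |\{i:1\le i<j,\ \tau_i=\tau_j\}|\big\}.$$

Every step $t$ of period $j$ raises at least $n_j$ variables. To see this, let $i<j$ with $\tau_i=\tau_j$. Since $t_j<t\le t_i$, monotonicity gives $\tau^t=\tau_i\le m_i^{t_i}\le m_i^t$, so $i\in S^t$.

The variables raised in one step grow by equal amounts. Hence each coordinate of $z$ grows by at most $G_j/n_j$ in period $j$. Only light variables and the heavy variables $1,\dots,j-1$ grow at all. Therefore
$$F^{t_j}\le F^{t_{j-1}}+B_{j-1}G_j/n_j.$$
We also have $2F^{t_{j-1}}/\tau_j\le B_{j-1}$. For $j\ge2$ this follows from $\tau_j\ge\tau_{j-1}$, and for $j=1$ from $F^N<2$. Substituting into the definition of $B_j$ gives
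$$B_j\le2B_{j-1}\Big(1+\frac{G_j}{n_j\tau_j}\Big).\tag{6}$$

*Few of the products $n_j\tau_j$ are small.* Fix $W>0$. Along the indices $j$ with $\tau_j=2^p$, the numbers $n_j$ take the values $1,1,2,3,\dots$ in order. So at most $2W/2^p$ of these indices satisfy $n_j\tau_j\le W$. Summing over $p\ge0$, at most $4W$ indices satisfy $n_j\tau_j\le W$. Thus the $i$-th smallest of the products $n_j\tau_j$ is at least $i/4$.

*Solving the recurrence.* If $n_j\tau_j$ is the $i$-th smallest product, then
$$1+\frac{G_j}{n_j\tau_j}\le1+\frac{4G_j}i\le\frac{4d}i\Big(1+\frac{G_j}d\Big)\le\frac{4d}i\,Q\exp\Big(\frac{G_j}{dQ}\Big).$$
We multiply these inequalities and use $d^r/r!\le e^d$ and $G/(dQ)\le d$. With (6), this gives $B_r\le4d\cdot8^re^{2d}Q^r$. By (5) and $r\le d-\sigma\le d-1$,
$$\alpha\le d^3\,8^de^{2d}\,Q^{\,d-\sigma+1}.$$
The lemma follows from $d^3\le e^{3d/e}$ and $3/e+\ln8+2<6$. □

*Proof of Theorem 3.* The hypothesis gives $L/d-6\ge L/(2d)\ge6$. By Lemma 8,
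$$\ln Q\ge\frac{L-6d}{d-\sigma+1}\ge\Big(\frac Ld-6\Big)\Big(1+\frac{\sigma-1}d\Big)\ge\frac Ld-6+\frac{(\sigma-1)L}{2d^2}.$$
Hence $Q\ge2$ and
$$Q\ge e^{-6}\alpha^{1/d}\Big(1+\frac{(\sigma-1)L}{2d^2}\Big)\ge e^{-6}\alpha^{1/d}\,\sigma\min\Big\{1,\frac L{2d^2}\Big\}.$$
It follows that
$$(\alpha-1)\mathrm{ALG}=d^2(Q-1)\ge\frac{d^2Q}2\ge\frac{\sigma\,\alpha^{1/d}\min\{d^2,L\}}{4e^6}.$$
Lemma 7 completes the proof. □

Together, the upper and lower bounds give the main result.

**Theorem 4.** *For all $d\ge1$ and $\alpha\ge2$, with absolute constants,*
$$\rho_{\rm det}(d,\alpha)=\Theta\!\left(\frac{\min\{d^2,\ln\alpha\}\,\alpha^{1/d}}\alpha\right).$$
*For every $\alpha>1$, both $\rho_{\rm det}(d,\alpha)$ and $\rho_{\rm rand}(d,\alpha)$ are at least $\ln\alpha/(\alpha-1)$ and converge to this value as $d\to\infty$.*

*Proof.* In the first claim, the upper bound is Corollary 1. The lower bound is Theorem 3 if $\ln\alpha\ge12d$. Otherwise $\alpha^{1/d}\le e^{12}$, and it follows from Proposition 1. The second claim follows from Proposition 1, Corollary 2 and Theorem 2(a). □

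## 5 Conclusions

The deterministic ratio is now known up to an absolute constant for every number of variables, and the ratio for unrestricted LPs is known exactly. Randomization does not help in the limit, but it changes how many variables the adversary needs. About $\ln\alpha$ variables force a deterministic algorithm down to $O(\ln\alpha/\alpha)$. Against a randomized algorithm, $\Omega(\alpha/\ln\alpha)$ variables are necessary, since the ratio $1/d$ is always achievable, and $\alpha^{1+\varepsilon}$ are sufficient for any fixed $\varepsilon>0$.

We have not determined the order of the randomized ratio when $d$ lies between $\alpha/\ln^2\alpha$ and $\alpha^{1+o(1)}$. The leading constant of the deterministic ratio for fixed $d\ge2$ and $\alpha\to\infty$ is also open. Finally, our hard instances have $d!$ constraints with widely varying coefficients, so they do not answer the question of [2] whether such bounds arise in a natural combinatorial packing problem.

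## References

1. Niv Buchbinder and Joseph Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.
2. Matthias Englert, Nicolaos Matsakis, and Marcin Mucha. New bounds for online packing LPs. In *Proceedings of the 11th Latin American Symposium on Theoretical Informatics (LATIN)*, 2014.
3. Marcel Ochel, Klaus Radke, and Berthold Vöcking. Online packing with gradually improving capacity estimations and applications to network lifetime maximization. In *Proceedings of the 39th International Colloquium on Automata, Languages and Programming (ICALP)*, pages 648–659, 2012.
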